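\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{lemma}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cB}{\mathcal B}

\begin{document}

\title{Attainable correlation structures in a marginalizable model\\ for clustered binary data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
ABSTRACT
\end{center}
The frailty model of Zhang and Chan (2014) has logistic margins and closed-form pairwise probabilities, with one parameter $\rho_{jk}$ per pair. It supplies a joint distribution when $(\rho_{jk})$ is the element-wise square of a correlation matrix. We construct a conditional model with the same pairwise probabilities, at all covariate values, whenever $(\rho_{jk})$ is the correlation matrix of fair random signs. This allows negative association and all nested or crossed variance components with total at most one. No joint distribution can do better for factorial structures with unlimited levels and replicates, or for random-coefficient structures with unlimited replicates and a design region symmetric about the origin. For an arbitrary correlation pattern on $n$ observations, the largest strength that can always be attained is of order $1/\log n$. The change of conditional model is unavoidable. Take $K$ equally strong crossed factors with unlimited levels and no cluster-wide component. Under the original link, no frailty distribution that is free of the linear predictors lets the main effects total more than $\{1+o(1)\}/\log K$, whereas the new model reaches one.

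\section{Introduction}

Clustered binary outcomes are often analysed by a marginal logistic regression, fitted with the generalized estimating equations of Liang and Zeger (1986). The working covariance in these equations need not be the covariance of any binary vector, as Chaganty and Joe (2004) emphasized. Deriving it from a conditional model removes this objection. Heagerty (1999) and Parzen et al.\ (2011) gave conditional models with logistic margins and an unrestricted latent Gaussian correlation matrix, but their pairwise probabilities require numerical integration.

Zhang and Chan (2014) obtained closed forms. For one cluster with outcomes $Y_1,\ldots,Y_n$, write $\eta_j=X_j^T\beta$, $p_j=1/(1+e^{-\eta_j})$ and $q_j=1-p_j$. Their outcomes are independent given frailties $a_1,\ldots,a_n$, with
\begin{equation}\label{frailty}
\pr(Y_j=1\mid a)=\exp(-a_je^{-\eta_j})\ .
\end{equation}
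They take $a_j=(W_{1j}^2+W_{2j}^2)/2$ for independent $N(0,C)$ vectors $W_1,W_2$, where $C$ is a correlation matrix. We call this the squared Gaussian construction; see also Krishnamoorthy and Parthasarathy (1951), Henderson and Shimakura (2003) and Coull et al.\ (2006). It gives
\begin{equation}\label{pair}
\pr(Y_j=1)=p_j\ ,\qquad \pr(Y_j=Y_k=1)=\frac{p_jp_k}{1-\rho_{jk}q_jq_k}\quad(j\ne k)\ ,
\end{equation}
with $\rho_{jk}=C_{jk}^2$.

Their estimating equations for $\beta$ and $\rho$ use nothing but \eqref{pair}, and the user models $R=(\rho_{jk})$ directly. The guarantee of a joint distribution, however, needs $R$ to be an element-wise square. This excludes negative association. We will see that in large clusters it also excludes every additive model for two crossed factors, such as subject and period, with both components positive. We therefore ask for which $R$ the probabilities \eqref{pair} come from a joint distribution.

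The second formula in \eqref{pair} is the copula of Ali et al.\ (1978), used for paired binary data by Kristensen and Bibby (2020). Its Archimedean extensions have one parameter common to all pairs (McNeil and Ne\v{s}lehov\'a, 2009), and its nested extensions have nonnegative parameters arranged along a tree (Hofert, 2008). Some families that are linear in their parameter are known to accept any correlation matrix of random signs. Huber and Mari\'c (2015) treat mixtures of the Fr\'echet bounds in this way, and Blier-Wong et al.\ (2022) treat Farlie--Gumbel--Morgenstern copulas. We know of no such result for the nonlinear family \eqref{pair}.

Section 2 provides one, through an explicit conditional model. Section 3 proves limits that apply to every joint distribution. Section 4 finds the exact range for nested and crossed factors and shows that model \eqref{frailty} cannot cover it, whatever the frailty distribution. Examples follow in Section 5 and remarks in Section 6. The results of Sections 3 and 4 are proved in the appendix.

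\section{A marginalizable conditional model with binary frailties}

\subsection{Genuine correlation structures}

Throughout, $R$ is a symmetric matrix with unit diagonal and entries in $[-1,1]$. We call $R$ \emph{genuine} if, for every $p\in(0,1)^n$, some binary vector satisfies \eqref{pair}. Principal submatrices of a genuine matrix are genuine. The covariance matrix $V$ implied by \eqref{pair} has entries
\begin{equation}\label{V}
V_{jj}=p_jq_j\ ,\qquad V_{jk}=\frac{\rho_{jk}\,p_jq_j\,p_kq_k}{1-\rho_{jk}q_jq_k}\ .
\end{equation}
With $D_l=\mathrm{diag}(p_jq_j^l)$, and $R^{\circ l}$ denoting the element-wise power,
\begin{equation}\label{series}
V=\mathrm{diag}\left(\frac{p_jq_j}{1+q_j}\right)+\sum_{l\ge1}D_lR^{\circ l}D_l\ .
\end{equation}
By the Schur product theorem, $V$ is positive definite for every correlation matrix $R$. Section 3 shows that this does not make $R$ genuine.

\subsection{The model}

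Let $\cS_n$ be the set of correlation matrices of mean-zero random vectors in $\{-1,1\}^n$, and let $R\in\cS_n$. For $l=0,1,\ldots$, let $\epsilon_l=(\epsilon_{l1},\ldots,\epsilon_{ln})$ be the element-wise product of $2^l$ independent copies of a mean-zero sign vector with correlation matrix $R$. Use fresh copies for each $l$. Then the $\epsilon_l$ are independent, and
\[
\E(\epsilon_{lj})=0\ ,\qquad \E(\epsilon_{lj}\epsilon_{lk})=\rho_{jk}^{2^l}\ .
\]
Define binary frailties $a_{lj}=(1-\epsilon_{lj})/2$. Given these, let the outcomes be independent with
\begin{equation}\label{new}
\pr(Y_j=1\mid a)=\exp\left(-\sum_{l=0}^\infty a_{lj}\log\frac{1+q_j^{2^l}}{1-q_j^{2^l}}\right)\ .
\end{equation}
In the language of survival analysis, the single hazard in \eqref{frailty} has been replaced by a sequence of competing hazards, each switched on or off by its own frailty.

\begin{theorem}\label{construction}
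For every $R\in\cS_n$ and all linear predictors, model \eqref{new} satisfies \eqref{pair}. Hence every matrix in $\cS_n$ is genuine. Moreover, there is an $n$-dimensional copula whose $(j,k)$ margin is the Ali--Mikhail--Haq copula with parameter $\rho_{jk}$, for all $j\ne k$.
\end{theorem}

\begin{proof}
Denote the right side of \eqref{new} by $F_j(p_j)$. We use Euler's identity $\prod_{l\ge0}(1+x^{2^l})=(1-x)^{-1}$, $|x|<1$, twice. At $x=q_j$ it gives
\[
F_j(p_j)=\prod_{l\ge0}\frac{1+\epsilon_{lj}q_j^{2^l}}{1+q_j^{2^l}}=p_j\prod_{l\ge0}\left(1+\epsilon_{lj}q_j^{2^l}\right)\ .
\]
The factors are independent and the partial products are bounded. Therefore $\E F_j(p_j)=p_j$ and
\[
\E\{F_j(p_j)F_k(p_k)\}=p_jp_k\prod_{l\ge0}\left\{1+(\rho_{jk}q_jq_k)^{2^l}\right\}=\frac{p_jp_k}{1-\rho_{jk}q_jq_k}\ ,
\]
by the identity at $x=\rho_{jk}q_jq_k$. This proves \eqref{pair}.

By \eqref{new}, $F_j$ is continuous and nondecreasing on $(0,1]$, with $F_j(1)=1$. Almost surely some $a_{lj}$ equals one, and then $F_j(0+)=0$. Variables drawn conditionally independently from the distribution functions $F_1,\ldots,F_n$ have the required copula as their joint law.
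\end{proof}

The term $p_j(1+\epsilon_{0j}q_j)$ alone is the sign representation of the Farlie--Gumbel--Morgenstern copula (Blier-Wong et al., 2022). Multiplying distribution functions to form copulas is also a familiar device (Liebscher, 2008). The new point is that the dyadic product stays in $[0,1]$ and reproduces \eqref{pair} exactly.

Under \eqref{new}, both estimating equations of Zhang and Chan are unbiased and $V$ is the true covariance. Their weights thus remain optimal among linear estimating equations.

\subsection{Random effect correlation}

The set $\cS_n$ is an affine image of the cut polytope (Deza and Laurent, 1997). It is convex and contains the identity. It also contains the following standard families, which we describe by their off-diagonal entries.
\begin{enumerate}
\item[S1.] $\rho_{jk}=\E(\xi_j\xi_k)$ for a random $\xi\in[-1,1]^n$. Multiply $\xi$ by a fair sign, then draw conditionally independent signs with the resulting means.
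\item[S2.] $\rho_{jk}=\pr(j\text{ and }k\text{ lie in the same block})$ for a random partition. Give the blocks independent fair signs.
\item[S3.] $\rho_{jk}=(2/\pi)\arcsin C_{jk}$ for a correlation matrix $C$. Take the signs of an $N(0,C)$ vector.
\item[S4.] Any $R$ with $\sum_{j<k}|\rho_{jk}|\le1$. With probability $|\rho_{jk}|$ make signs $j$ and $k$ equal or opposite, according to the sign of $\rho_{jk}$, and leave the rest independent.
\end{enumerate}

\section{Limits for arbitrary joint distributions}

\subsection{Random-coefficient structures}

Let $\cZ$ be a compact set spanning $\mathbb R^d$, and let $\Sigma$ be symmetric with $|z^T\Sigma z'|\le1$ for all $z,z'\in\cZ$. A cluster with design points $z_1,\ldots,z_n\in\cZ$, repetitions allowed, is given the parameters
\begin{equation}\label{rc}
\rho_{jk}=z_j^T\Sigma z_k\quad(j\ne k)\ .
\end{equation}
This is the covariance pattern of random regression coefficients. We call a structure such as \eqref{rc} genuine if its matrix is genuine for every finite cluster. Put
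\[
\cB(\cZ)=\mathrm{conv}\left\{bb^T:\ |z^Tb|\le1\text{ for all }z\in\cZ\right\}\ .
\]

\begin{theorem}\label{coef}
(a) If $\Sigma\in\cB(\cZ)$, structure \eqref{rc} is genuine and is realized by model \eqref{new}.

(b) Suppose that $\cZ$ is symmetric about a point $z_0$ and that \eqref{rc} is genuine. Then $\Sigma$ is positive semidefinite and $\Sigma\in(1+2\tau)^2\cB(\cZ)$, where $\tau=(z_0^T\Sigma z_0)^{1/2}\le1$.

In particular, when $\cZ=-\cZ$, the structure is genuine if and only if $\Sigma\in\cB(\cZ)$.
\end{theorem}

If $\cZ$ is the unit ball, for example, a positive semidefinite $\Sigma$ gives a genuine structure exactly when its trace is at most one. For $R$ to be a correlation matrix it is enough that the largest eigenvalue be at most one. With a random intercept and a centrally symmetric covariate region, part (b) says that no joint distribution improves on model \eqref{new} by more than a factor of nine, in any dimension.

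Correlation matrices are closed under duplicating a row and its column, and under changing the sign of a row and its column. Theorem \ref{coef} determines how much of this freedom can be kept.

\begin{corollary}\label{maximal}
(a) The union of the sets $\cS_n$ is the largest class of genuine matrices closed under these two operations.

(b) Let $\kappa:[-1,1]\to[-1,1]$ be continuous and odd. Suppose that $\rho_{jk}=\kappa(C_{jk})$, $j\ne k$, defines a genuine matrix for every correlation matrix $C$ of every size. Then $\kappa(c)\le(2/\pi)\arcsin c$ for $0\le c\le1$. The bound is attained by S3.
\end{corollary}

Thus the rule $\rho=c^2$ of Zhang and Chan can be replaced by one that respects the sign of $c$, and the arcsine is the strongest continuous rule that does so symmetrically.

\subsection{Unstructured correlation}

We next ask how far a correlation matrix must be shrunk towards the identity to become genuine.

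\begin{theorem}\label{shrink}
For an $n\times n$ correlation matrix $C$, let $R_\lambda=(1-\lambda)I+\lambda C$.

(a) If $0\le\lambda\le1/(1+8\log n)$, then $R_\lambda$ is genuine for every $C$.

(b) For all sufficiently large $n$ there is a $C$ with nonnegative entries such that $R_\lambda$ is not genuine for any $\lambda\in(100/\log n,1]$.
\end{theorem}

The same logarithm is known to separate $\cS_n$ from the set of all correlation matrices (Nemirovski et al., 1999; Charikar and Wirth, 2004; Alon et al., 2006). Part (a) combines the truncation argument from that literature with Theorem \ref{construction}. Part (b) needs a separate proof, because genuine matrices need not lie in $\cS_n$.

\section{Generalization to crossed factors}

\subsection{The exact range}

Suppose each observation has a level of each of $K$ factors. The numbers of levels and of replicates per cell are unrestricted. Let $A_{jk}\subseteq\{1,\ldots,K\}$ be the set of factors on which observations $j$ and $k$ agree. A \emph{factorial structure} is a function $r$ from such sets to $[-1,1]$, with $\rho_{jk}=r(A_{jk})$ for $j\ne k$. Its \emph{components} are the unique numbers $\sigma_T$ such that
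\[
r(A)=\sum_{T\subseteq A}\sigma_T\ .
\]
Their total is $r(\{1,\ldots,K\})\le1$. Here $\sigma_\emptyset$ is the cluster-wide component, $\sigma_f=\sigma_{\{f\}}$ is the main effect of factor $f$, and the others are interactions. Nested designs are special cases. The exchangeable three-level structure of Zhang and Chan has $K=1$.

\begin{theorem}\label{factorial}
For a factorial structure, the following are equivalent:
\begin{enumerate}
\item[(a)] it is genuine;
\item[(b)] $R$ is a correlation matrix for every cluster;
\item[(c)] $V$ is positive semidefinite for every cluster and every $p$;
\item[(d)] all its components are nonnegative.
\end{enumerate}
When they hold, the structure is realized by model \eqref{new}.
\end{theorem}

For these designs, model \eqref{new} therefore accepts exactly the correlation structures available to Gaussian random effects. Outside this range even the weighting matrix can be indefinite.

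\subsection{Limits for frailty models}

The squared Gaussian construction has a smaller range, even if the signs of the entries of $C$ are chosen freely.

\begin{theorem}\label{squares}
The squared Gaussian construction realizes a factorial structure for every cluster if and only if $r\ge0$ and all components of $r^{1/2}$ are nonnegative. In particular, it does not realize any structure with no interactions and at least two positive main effects.
\end{theorem}

One might hope to keep the link \eqref{frailty} and find a better multivariate exponential distribution. Say that $R$ \emph{has a frailty model} if there is a nonnegative random vector $a$, with a law not depending on $\eta$, such that conditionally independent outcomes following \eqref{frailty} satisfy \eqref{pair} for all $\eta\in\mathbb R^n$.

\begin{theorem}\label{nofrailty}
(a) If $R$ has a frailty model, all $\rho_{jk}$ are nonnegative and every $3\times3$ principal submatrix of $(\rho_{jk}^{1/2})$ is positive semidefinite. For $n=3$, the squared Gaussian construction thus realizes every matrix that has a frailty model.

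(b) Suppose that a factorial structure with $K\ge2$ and $\sigma_\emptyset=0$ has a frailty model for every cluster. Then, whatever the interactions,
\begin{equation}\label{budget}
\sum_{f=1}^K\frac{2\sigma_f}{1+\sigma_f^{1/2}}\le1\ .
\end{equation}

(c) If in addition $\sigma_1=\cdots=\sigma_K=\sigma$, then $K\sigma\le\{1+o(1)\}/\log K$ as $K\to\infty$.
\end{theorem}

For two equal main effects, \eqref{budget} gives $\sigma<0.411$, while model \eqref{new} reaches $1/2$. With many factors, a frailty model can give the main effects only a vanishing fraction of the total that Theorem \ref{factorial} allows.

\section{Examples}

Table \ref{tab} lists the parameter values that are available at all cluster sizes for three structures. For the autoregressive structure, take the signs to be a symmetric two-state Markov chain. For the one-dependent structure, use each of the two matchings of consecutive observations with probability $|\rho|$, and make matched signs equal or opposite. The other entries of that row follow because a tridiagonal matrix with unit diagonal and neighbouring entries $\pm c$ is positive semidefinite at all sizes exactly when $|c|\le1/2$. The last row follows from Theorems \ref{factorial} and \ref{squares}.

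\begin{table}[h]
\centering
\caption{\textsl{Ranges of $\rho$ valid for all cluster sizes.}\label{tab}}
\medskip
\begin{tabular}{l|ccc}
\hline
Structure&$R$ a correlation matrix&Squared Gaussian&Model \eqref{new}\\ \hline
AR(1), $\rho_{jk}=\rho^{|j-k|}$&$[-1,1]$&$[0,1]$&$[-1,1]$\\
One-dependent, $\rho_{j,j+1}=\rho$&$[-1/2,1/2]$&$[0,1/4]$&$[-1/2,1/2]$\\
$K\ge2$ crossed factors, $r(A)=\rho|A|$&$[0,1/K]$&$\{0\}$&$[0,1/K]$\\ \hline
\end{tabular}
\end{table}

The issue also arises in small clusters. In the panel survey analysed by Zhang and Chan, individuals are crossed with years within each district. Take hypothetical components $0.04$ for district, $0.77$ for individual and $0.12$ for year. With only two individuals and two years, the nonnegative element-wise square root of $R$ has the eigenvalue $1-0.9-0.4+0.2<0$. The components total $0.93$, so model \eqref{new} applies to districts of any size.

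\section{Concluding remarks}

The pairwise probabilities of Zhang and Chan belong to a joint distribution for many structures that their construction does not cover. For factorial structures and origin-symmetric random-coefficient structures, model \eqref{new} covers everything that is possible at all cluster sizes. It gives up the reading of $\beta$ as the coefficient in a log-log model with a random intercept. Theorem \ref{nofrailty} shows that this loss cannot be avoided in general.

Two questions are left open.
\begin{enumerate}
\item We have not described all genuine matrices of a given size, and neither construction contains the other. The values $\rho_{12}=\rho_{23}=3/4$, $\rho_{13}=1/4$ form an element-wise square of a correlation matrix, but violate the inequality $\rho_{12}+\rho_{23}-\rho_{13}\le1$ that holds on $\cS_3$.
\item We do not know whether Theorem \ref{nofrailty}(c) is sharp. With interactions allowed, the squared Gaussian construction reaches $K\sigma=1/K$.
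\end{enumerate}

\section*{Appendix}

The limits for arbitrary joint distributions come from replicated observations with success probability near one. Divide a cluster into groups of size $N\ge4$, indexed by $z$. Suppose that $\rho_{jk}=\rho(z,z')$ depends only on the groups of the distinct observations $j$ and $k$. Set every $q_j$ equal to $q=N^{-1/2}$, put $p=1-q$, and define
\[
\xi_z=(\bar Y_z-p)/q\le1\ ,
\]
where $\bar Y_z$ is the group mean. Write $\rho=\rho(z,z')$ and $h=p^2\rho/(1-\rho q^2)$. Then \eqref{V} gives
\[
\E(\xi_z\xi_{z'})=h+1\{z=z'\}\,(p/q-h)/N\ .
\]
We have $|h-\rho|\le2q/(1-q^2)\le3q$. Also $|h|\le1$, so $|p/q-h|/N\le1/(Nq)=q$. Hence
\begin{equation}\label{approx}
|\E(\xi_z\xi_{z'})-\rho(z,z')|\le\delta\ ,\qquad\delta=4N^{-1/2}\ .
\end{equation}

\begin{lemma}
Let $\cZ$ consist of $M$ points, and choose a basis of $\mathbb R^d$ among them. Write $|u|_1$ for the sum of the absolute coordinates of $u$ in this basis, and let $D=\max_{z\in\cZ}|z|_1$. Suppose that \eqref{rc} gives a genuine matrix for the cluster with $N\ge4$ observations at each point. Then there are a random vector $b$ and a random variable $\Delta\ge0$ such that, for all $u\in\mathbb R^d$,
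\[
|\E(u^Tb)^2-u^T\Sigma u|\le\delta|u|_1^2\ ,\qquad \max_{z\in\cZ}z^Tb\le1+\Delta\ ,\qquad \E\Delta^2\le M(1+D)^2\delta\ .
\]
\end{lemma}

\begin{proof}
Call the basis $v_1,\ldots,v_d$ and define $b$ by $v_i^Tb=\xi_{v_i}$. The first claim follows from \eqref{approx}. For $z=\sum_ic_iv_i\in\cZ$, consider $\xi_z-z^Tb=\xi_z-\sum_ic_i\xi_{v_i}$. The quadratic form of $\Sigma$ vanishes at $z-\sum_ic_iv_i=0$, so \eqref{approx} gives $\E(\xi_z-z^Tb)^2\le(1+D)^2\delta$. Take $\Delta=\max_z|\xi_z-z^Tb|$ and recall that $\xi_z\le1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coef}]
For (a), write $\Sigma=\E(bb^T)$ with $|z^Tb|\le1$ on $\cZ$. Apply S1 with $\xi_j=z_j^Tb$, and then Theorem \ref{construction}.

For (b), first let $\cZ$ be finite, and define the norm $\|b\|=\max_{z\in\cZ}|z^Tb|$. Apply the lemma and let $N\to\infty$. Then $\E(bb^T)\to\Sigma$ and $\E\Delta^2\to0$. Thus $\Sigma$ is positive semidefinite. Also $\tau\le1$, since $z_0$ is the midpoint of two points of $\cZ$.

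For $z\in\cZ$ we have $2z_0-z\in\cZ$ and $-z^Tb=(2z_0-z)^Tb-2z_0^Tb$. Therefore $\|b\|\le1+\Delta+2|z_0^Tb|$. By Minkowski's inequality, $t_N=\E\|b\|^2$ satisfies $\limsup t_N\le(1+2\tau)^2$. With $\hat b=b/\|b\|$, taken to be zero when $b=0$,
\[
\E(bb^T)=\E\big(\|b\|^2\,\hat b\hat b^T\big)\in t_N\cB(\cZ)\ .
\]
The set $\cB(\cZ)$ is compact, convex and contains zero, so the claim follows in the limit.

For general $\cZ$ and $\varepsilon>0$, a sufficiently dense finite subset $\cZ'$, symmetric about $z_0$, satisfies $\max_{\cZ}|z^Tb|\le(1+\varepsilon)\max_{\cZ'}|z^Tb|$ for all $b$. Then $\cB(\cZ')\subseteq(1+\varepsilon)^2\cB(\cZ)$. Apply the finite case and let $\varepsilon\to0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{maximal}]
(a) Duplicating or negating a coordinate of a sign vector gives a sign vector, so the union is closed under both operations. Conversely, let $R$ belong to a closed class of genuine matrices. Then \eqref{rc} is genuine with $\Sigma=R$ and $\cZ=\{\pm e_1,\ldots,\pm e_n\}$, where the $e_j$ are the standard basis vectors. Theorem \ref{coef} gives $R=\E(bb^T)$ with $b\in[-1,1]^n$, and $R\in\cS_n$ by S1.

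(b) We use the inequality of Borell (1985); see O'Donnell (2014, Chapter 11). Let $G,G'$ be jointly Gaussian standard vectors in $\mathbb R^d$ with cross-covariance $cI$, $0\le c<1$. If $\psi:\mathbb R^d\to[-1,1]$ is measurable and $\E\psi(G)=0$, then
\[
\E\{\psi(G)\psi(G')\}\le(2/\pi)\arcsin c\ .
\]
The discretization that follows is in the manner of Feige and Schechtman (2002).

Take an $\varepsilon$-net of the unit sphere consisting of distinct points $\pm x_1,\ldots,\pm x_M$. Apply the hypothesis to Gram matrices of copies of these points. Since $\kappa$ is odd, \eqref{rc} is genuine with $\Sigma_{jk}=\kappa(x_j^Tx_k)$ and $\cZ=\{\pm e_1,\ldots,\pm e_M\}$. Hence $\Sigma=\E(bb^T)$ with $b\in[-1,1]^M$.

Let $\nu(g)$ be the net point nearest to $g$, which is unique almost everywhere. Set $\psi(g)=\pm b_j$ when $\nu(g)=\pm x_j$. This function is odd. Applying Borell's inequality for each $b$ and averaging gives
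\[
\E\,\kappa\{\nu(G)^T\nu(G')\}\le(2/\pi)\arcsin c\ .
\]
Let $\varepsilon\to0$ and then $d\to\infty$. The cosine of the angle between $G$ and $G'$ tends to $c$ in probability, so the left side tends to $\kappa(c)$. The case $c=1$ is trivial.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shrink}]
(a) Let $n\ge2$, $G\sim N(0,C)$ and $t=(8\log n)^{1/2}$. Let $T_j$ be $G_j$ clipped to $[-t,t]$. With $\phi$ the standard normal density,
\[
\E(G_j-T_j)^2=2\int_0^\infty u^2\phi(t+u)\,du\le e^{-t^2/2}=n^{-4}\ .
\]
By the Cauchy--Schwarz inequality, $\gamma_{jk}=C_{jk}-\E(T_jT_k)$ satisfies $|\gamma_{jk}|\le2n^{-2}$, so $\sum_{j<k}|\gamma_{jk}|\le1$. Now
\[
\frac{C_{jk}}{1+t^2}=\frac{t^2}{1+t^2}\,\E\left(\frac{T_j}t\,\frac{T_k}t\right)+\frac1{1+t^2}\,\gamma_{jk}\ .
\]
By S1, S4 and convexity, $R_\lambda\in\cS_n$ for $0\le\lambda\le1/(1+t^2)$.

(b) Let $d=\lfloor\log n/\log50\rfloor$. The unit sphere of $\mathbb R^d$ has a net of radius one with at most $3^d$ points. Add $e_1,\ldots,e_d,-e_1$ and call the result $\mathcal X$. Writing $|w|$ for Euclidean length, we have $\max_{x\in\mathcal X}x^Tw\ge|w|/2$ for all $w$.

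Place at least $N=16^d$ observations at each point of $\mathcal X$, and $n$ in all. This is possible for large $n$, since $(3^d+d+1)16^d\le50^d$. If $x_j$ is the point of observation $j$, then $C_{jk}=(1+x_j^Tx_k)/2$ is a correlation matrix with nonnegative entries.

Suppose that $R_\lambda$ is genuine, with $0\le\lambda\le1$. Apply the lemma in $\mathbb R^{d+1}$ with $\cZ=\{(1,x):x\in\mathcal X\}$, $\Sigma=(\lambda/2)I$ and the basis $(1,e_1),\ldots,(1,e_d),(1,-e_1)$. In this basis $|(1,0)|_1=1$, $|(0,e_i)|_1\le2$ and $D\le1+2d^{1/2}$. Here $\delta=4^{1-d}$. Writing $b=(b_0,w)$, we obtain, uniformly in $\lambda$,
\[
\E\Delta^2=o(1)\ ,\qquad \E b_0^2\le1/2+o(1)\ ,\qquad \E|w|^2\ge d\lambda/2-o(1)\ .
\]
The lemma also gives $b_0+|w|/2\le1+\Delta$. By Minkowski's inequality,
\[
d\lambda\le8(1+2^{-1/2})^2+o(1)<24
\]
for large $n$. The claim follows because $24\log50<94$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{factorial}]
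Assume (d). Choose a set $T$ with probability $\sigma_T$ and partition the observations by their levels of the factors in $T$. With the remaining probability use singletons. By S2, $R\in\cS_n$. This gives (a), (b) and the last assertion. Clearly (a) implies (c), and (b) implies (c) by \eqref{series}.

Assume (c). Take $L\ge2$ levels of each factor and $N$ replicates per cell. The calculation leading to \eqref{approx} uses only the entries of $V$. It shows that the matrix of $r$ between cells is a limit, as $N\to\infty$, of matrices of the form $BVB^T$, so it is positive semidefinite. This matrix is $\sum_U\sigma_U\bigotimes_fM_{U,f}$, where $M_{U,f}$ is the $L\times L$ identity for $f\in U$ and the matrix of ones otherwise.

Fix $T$, and evaluate the quadratic form at $\bigotimes_fu_f$, where $u_f=(e_1-e_2)/\sqrt2$ for $f\in T$ and $u_f=(1,\ldots,1)^T/L$ otherwise. The result is
\[
\sum_{U\supseteq T}\sigma_UL^{-|U\setminus T|}\ge0\ .
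\]
Letting $L\to\infty$ gives $\sigma_T\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{squares}]
Sufficiency follows by applying Theorem \ref{factorial} to $r^{1/2}$.

For necessity, index observations by a grid with $K+1$ coordinates, the last labelling replicates. The order type of a pair records, in each coordinate, whether the first index is smaller than, equal to or larger than the second. On every finite grid there is a correlation matrix with off-diagonal entries $\pm r(A_{jk})^{1/2}$.

The product Ramsey theorem (Graham et al., 1990) states the following. Given $L$ and $k_1,\ldots,k_{K+1}$, and $M$ large enough, every two-colouring of $\prod_i\binom{\{1,\ldots,M\}}{k_i}$ is constant on some $\prod_i\binom{H_i}{k_i}$ with all $|H_i|=L$. Apply it once for each order type, with $k_i\in\{1,2\}$ and the sign of the entry as the colour. For every $L$ we obtain a correlation matrix on a grid of side $L$ whose entries depend only on order type.

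There are finitely many such sign patterns, so one of them works for all $L$. It defines a centred Gaussian array on $\mathbb N^{K+1}$. In each coordinate, the sequence of slices has the same law as each of its infinite subsequences. Such a sequence is exchangeable (Ryll-Nardzewski, 1957). The correlations therefore depend only on which coordinates agree.

Every cluster embeds in the grid with distinct last coordinates. We thus obtain a factorial structure $c$ with $c^2=r$ that satisfies Theorem \ref{factorial}(b). Its components are nonnegative, and so $c=r^{1/2}$.

Finally, suppose there are no interactions and $\sigma_1,\sigma_2>0$. The component of $r^{1/2}$ at $\{1,2\}$ is
\[
(\sigma_\emptyset+\sigma_1+\sigma_2)^{1/2}-(\sigma_\emptyset+\sigma_1)^{1/2}-(\sigma_\emptyset+\sigma_2)^{1/2}+\sigma_\emptyset^{1/2}\ ,
\]
which is negative by strict concavity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nofrailty}]
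\emph{Pairs of frailties.} Let $(a,a')$ be the frailties of a pair with parameter $\rho$. Equations \eqref{frailty} and \eqref{pair} force standard exponential margins and
\begin{equation}\label{laplace}
\E(e^{-sa-ta'})=\{(1+s)(1+t)-\rho st\}^{-1}\quad(s,t>0)\ .
\end{equation}
Inverting the transform in $s$ gives, for almost every $x>0$,
\begin{equation}\label{cond}
\E(e^{-ta'}\mid a=x)=\frac1{1+(1-\rho)t}\exp\left\{-\frac{\rho tx}{1+(1-\rho)t}\right\}\ .
\end{equation}
This is at most one, so $\rho\ge0$. Replacing $t$ by $t/x$ shows that $a'/a\to\rho$ in probability, conditionally on $a>x$, as $x\to\infty$.

By \eqref{laplace}, the pair has the law of Kibble (1941), namely that of $(|W|^2/2,|W'|^2/2)$ for jointly Gaussian standard vectors in $\mathbb R^2$ with cross-covariance $cI$, $c=\rho^{1/2}$. For $\rho<1$, the variable $(|W|^2+|W'|^2-2cW^TW')/(1-\rho)$ is $\chi^2_4$. Since $W^TW'\le|W||W'|$,
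\begin{equation}\label{tail}
\pr\{\Gamma(a,a')>v\}\le(1+v)e^{-v}\ ,\qquad
\Gamma(a,a')=\frac{a+a'-2c(aa')^{1/2}}{1-\rho}\ge\frac{a+a'}{1+c}\ .
\end{equation}

\emph{Part (a).} Suppose $\rho_{23}<1$. Conditionally on $a_1>x$, as $x\to\infty$, the ratio $\Gamma(a_2,a_3)/a_1$ tends in probability to
\[
g=\frac{\rho_{12}+\rho_{13}-2(\rho_{12}\rho_{13}\rho_{23})^{1/2}}{1-\rho_{23}}\ .
\]
If $g>g'>1$, then $\pr\{\Gamma(a_2,a_3)>g'x\}\ge e^{-x}/2$ for large $x$, contrary to \eqref{tail}. Hence $g\le1$, which says that the determinant of the $3\times3$ matrix $(\rho_{jk}^{1/2})$ is nonnegative. If $\rho_{23}=1$, then $a_2=a_3$, so $\rho_{12}=\rho_{13}$ and the determinant is zero. The smaller principal minors are plainly nonnegative.

\emph{An entropy bound.} For (b) and (c), take one observation in each cell of $\{1,\ldots,L\}^K$, and let $\mathbf a$ be the array of frailties. Let $I=(I_1,\ldots,I_K)$ be an independent uniformly chosen cell. Write $P$ for the law of $(\mathbf a,I)$ and $Q$ for its law given $a_I>x$. The Kullback--Leibler divergence of $Q$ from $P$ is $x$.

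Let $J_0$ and $J_f$ be the corresponding divergences for $\mathbf a$ and for $(\mathbf a,I_f)$. With $H$ denoting conditional entropy under $Q$, the chain rule and subadditivity give
\[
x=J_0+K\log L-H(I\mid\mathbf a)\ge J_0+\sum_f\{\log L-H(I_f\mid\mathbf a)\}=J_0+\sum_f(J_f-J_0)\ .
\]
Two independent uniform cells share no factor with probability at least $1-K/L$. Their frailties are then independent, because $\sigma_\emptyset=0$. Bounding $J_0$ by the chi-squared divergence,
\[
J_0\le e^{2x}\,\mathrm{var}\{P(a_I>x\mid\mathbf a)\}\le e^{2x}K/L\ .
\]
For an event $B_f$ determined by $(\mathbf a,I_f)$, data processing gives $J_f\ge Q(B_f)\log\{1/P(B_f)\}-\log2$. Therefore
\begin{equation}\label{entropy}
\sum_f\left[Q(B_f)\log\frac1{P(B_f)}-\log2\right]\le x+\frac{K^2e^{2x}}L\ .
\end{equation}
Factors with $\sigma_f=0$ may be omitted from the sum, since $J_f\ge0$.

For a bounded function $\varphi$, let $m_f$ be the average of $\varphi(a_i)$ over the cells $i$ with $i_f=I_f$. Two independent uniform cells of this slice share only factor $f$ with probability at least $1-K/L$. Hence, as $L\to\infty$,
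\begin{equation}\label{slice}
\E_Pm_f=\E\varphi(a)\ ,\qquad \E_Pm_f^2\to\E\{\varphi(a)\varphi(a')\}\ ,\qquad \E_Qm_f\to\E\{\varphi(a')\mid a>x\}\ ,
\end{equation}
where $(a,a')$ has law \eqref{laplace} with $\rho=\sigma_f$.

\emph{Part (b).} Fix $0<\varepsilon<1$. For each $f$ with $\sigma_f>0$, put $y_f=(1-\varepsilon)\sigma_fx$ and $v_f=2y_f/(1+\sigma_f^{1/2})$. Take $\varphi(a)=1\{a>y_f\}$ and $B_f=\{m_f>1/2\}$. Markov's inequality, \eqref{tail} and \eqref{slice} give
\[
\limsup_{L\to\infty}P(B_f)\le4(1+v_f)e^{-v_f}\ ,\qquad
\liminf_{L\to\infty}Q(B_f)\ge1-2\,\pr(a'\le y_f\mid a>x)\ .
\]
The first bound also holds if $\sigma_f=1$, since then $a=a'$ and $v_f=y_f$. The second bound tends to one as $x\to\infty$. In \eqref{entropy}, let $L\to\infty$, divide by $x$, and let $x\to\infty$. Letting $\varepsilon\to0$ then gives \eqref{budget}.

\emph{Part (c).} By \eqref{budget}, $\sigma\le1/K$. We may assume $\sigma>0$, and we put $\theta=\sigma/(1-\sigma)\le1/(K-1)$. Fix $u>0$ and $0<\varepsilon<1-e^{-u}$. Take $x=u/\theta$, $\varphi(a)=(1+t)e^{-ta}$ and $B_f=\{m_f\le1-\varepsilon\}$.

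By \eqref{laplace} and \eqref{slice}, $m_f$ has mean one under $P$ and limiting variance at most $\theta$. Thus $\limsup_LP(B_f)\le\theta/\varepsilon^2$. By \eqref{cond} and \eqref{slice},
\[
\limsup_{t\to\infty}\lim_{L\to\infty}\E_Qm_f\le e^{-u}/(1-\sigma)\ .
\]
Since $m_f\ge0$, Markov's inequality gives $Q(B_f)\ge1-\E_Qm_f/(1-\varepsilon)$. Let $L\to\infty$ and then $t\to\infty$ in \eqref{entropy}. For $K$ large enough in terms of $u$ and $\varepsilon$,
\[
K\left[\left\{1-\frac{e^{-u}}{(1-\sigma)(1-\varepsilon)}\right\}\log\frac{\varepsilon^2}\theta-\log2\right]\le\frac u\theta\ .
\]
As $\sigma\le\theta\le1/(K-1)$, it follows that
\[
\limsup_{K\to\infty}K\sigma\log K\le\frac u{1-e^{-u}/(1-\varepsilon)}\ .
\]
The right side tends to one on letting $\varepsilon\to0$ and then $u\to0$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

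Ali, M. M., Mikhail, N. N. and Haq, M. S. (1978). A class of bivariate distributions including the bivariate logistic. \emph{J. Multivariate Anal.} 8, 405--412.

Alon, N., Makarychev, K., Makarychev, Y. and Naor, A. (2006). Quadratic forms on graphs. \emph{Invent. Math.} 163, 499--522.

Blier-Wong, C., Cossette, H. and Marceau, E. (2022). Stochastic representation of FGM copulas using multivariate Bernoulli random variables. \emph{Comput. Statist. Data Anal.} 173, 107506.

Borell, C. (1985). Geometric bounds on the Ornstein--Uhlenbeck velocity process. \emph{Z. Wahrsch. Verw. Gebiete} 70, 1--13.

Chaganty, N. R. and Joe, H. (2004). Efficiency of generalized estimating equations for binary responses. \emph{J. R. Statist. Soc.} B 66, 851--860.

Charikar, M. and Wirth, A. (2004). Maximizing quadratic programs: extending Grothendieck's inequality. \emph{Proc. 45th IEEE Symp. Foundations of Computer Science}, 54--60.

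Coull, B. A., Houseman, E. A. and Betensky, R. A. (2006). A computationally tractable multivariate random effects model for clustered binary data. \emph{Biometrika} 93, 587--599.

Deza, M. M. and Laurent, M. (1997). \emph{Geometry of Cuts and Metrics}. Springer.

Feige, U. and Schechtman, G. (2002). On the optimality of the random hyperplane rounding technique for MAX CUT. \emph{Random Structures Algorithms} 20, 403--440.

Graham, R. L., Rothschild, B. L. and Spencer, J. H. (1990). \emph{Ramsey Theory}, 2nd ed. Wiley.

Heagerty, P. J. (1999). Marginally specified logistic-normal models for longitudinal binary data. \emph{Biometrics} 55, 688--698.

Henderson, R. and Shimakura, S. (2003). A serially correlated gamma frailty model for longitudinal count data. \emph{Biometrika} 90, 355--366.

Hofert, M. (2008). Sampling Archimedean copulas. \emph{Comput. Statist. Data Anal.} 52, 5163--5174.

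Huber, M. and Mari\'c, N. (2015). Multivariate distributions with fixed marginals and correlations. \emph{J. Appl. Probab.} 52, 602--608.

Kibble, W. F. (1941). A two-variate gamma type distribution. \emph{Sankhy\=a} 5, 137--150.

Krishnamoorthy, A. S. and Parthasarathy, M. (1951). A multivariate gamma-type distribution. \emph{Ann. Math. Statist.} 22, 549--557.

Kristensen, S. B. and Bibby, B. M. (2020). A bivariate logistic regression model based on latent variables. \emph{Statist. Med.} 39; arXiv:1909.12049.

Liang, K.-Y. and Zeger, S. L. (1986). Longitudinal data analysis using generalized linear models. \emph{Biometrika} 73, 13--22.

Liebscher, E. (2008). Construction of asymmetric multivariate copulas. \emph{J. Multivariate Anal.} 99, 2234--2250.

McNeil, A. J. and Ne\v{s}lehov\'a, J. (2009). Multivariate Archimedean copulas, $d$-monotone functions and $\ell_1$-norm symmetric distributions. \emph{Ann. Statist.} 37, 3059--3097.

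Nemirovski, A., Roos, C. and Terlaky, T. (1999). On maximization of quadratic form over intersection of ellipsoids with common center. \emph{Math. Program.} 86, 463--473.

O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.

Parzen, M., Ghosh, S., Lipsitz, S., Sinha, D., Fitzmaurice, G. M., Mallick, B. K. and Ibrahim, J. G. (2011). A generalized linear mixed model for longitudinal binary data with a marginal logit link function. \emph{Ann. Appl. Statist.} 5, 449--467.

Ryll-Nardzewski, C. (1957). On stationary sequences of random variables and the de Finetti's equivalence. \emph{Colloq. Math.} 4, 149--156.

Zhang, R. and Chan, K. C. G. (2014). Marginalizable conditional model for clustered ordinal data. arXiv:1403.7812.

\endgroup
\end{document}
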